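\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newtheorem*{goal}{Goal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ext}{{\textstyle\bigwedge}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sign}{sign}

\title{Existence of Memoryless Control Policies Under Persistent Adversarial Perturbation: A Determinant Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A feedforward neural network policy acts on the current measurement alone. It has neither memory nor a clock. We determine exactly which discrete time linear plants such a policy can keep bounded under persistent adversarial perturbation. For a minimal plant $(A,B,C)$, a safe static policy exists if and only if $|\det(A+BKC)|<1$ for some matrix $K$. This can be tested in polynomial time, and it holds for generic plants of every order, even with one sensor and one actuator. The corresponding test for linear policies has the spectral radius in place of the determinant and is NP-hard. Under the determinant condition, a ReLU network with one hidden layer keeps the loop bounded, and a discontinuous static policy makes it globally exponentially stable with finite gain from process and sensor perturbations. The second conclusion can fail for all continuous policies. When the condition fails, every static policy is defeated at every positive attack level. Our policy uses the plant as its clock, and the main part of the proof shows that no initial state can keep this clock out of step without converging to zero.
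\end{abstract}

\section{Introduction}

Neural network policies are often deployed as static maps from measurements to control actions. Wang, Weng and Daniel~\cite{wwd} showed how to certify such a policy, continuous or not, in feedback with a linear plant that is attacked at every time step. They allow any stabilizable and detectable plant $(A,B,C)$. For an unstable plant, however, their certificate needs a gain $K$ with $\rho(A+BKC)<1$, around which the network is analyzed. They note that finding this gain is the static output feedback problem, and they mention recurrent policies as an alternative.

Many plants have no such gain. Their own cart pole is an example once the velocity sensors are removed. The certificate then rejects every policy, which raises a question that comes before verification and training: does a safe static policy exist at all? A static policy cannot run an observer, difference its measurements, or follow a gain schedule. One might therefore expect it to stabilize few plants beyond those that a linear gain stabilizes.

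We show that it stabilizes almost all of them. Apart from unstable hidden modes, the only obstruction is that feedback may be unable to contract volume.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=*]
\item We give a necessary and sufficient condition, testable in polynomial time, for the existence of a safe static policy. It covers every discrete time linear plant, with no assumption on genericity, zeros, relative degree, or the number of inputs and outputs.
\item Under the same condition we construct one static, time invariant policy that is exponentially stabilizing from all initial states and has finite gain at all attack levels. This solves the robust static output feedback problem in discrete time when the feedback may be nonlinear.
\item We show that a finite ReLU network is enough for boundedness, while asymptotic stability can require a discontinuous policy.
\item We obtain a residual certificate in the style of~\cite{wwd} that needs no stabilizing linear gain. It accepts some finite network on every plant that has a safe static policy.
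\end{itemize}

\paragraph{Outline.} Section~\ref{sec:form} states the problem and Section~\ref{sec:main} the main theorem. Section~\ref{sec:con} constructs the policies, and Section~\ref{sec:case} applies the criterion to the cart pole. The proofs are in Appendix A.

\paragraph{Related works.} Linear static output feedback is surveyed in~\cite{syrmos}. It is NP-hard with bounds on the gain~\cite{bt} and, by recent work, without them~\cite{lofberg,ahmadi,barkai}. In discrete time it is strongly NP-hard even with one output~\cite{ahmadi}.

The closest earlier results concern Brockett's problem~\cite{brockett}, in which the gain may vary with time. In discrete time, Aeyels and Willems~\cite{aw} assigned poles by periodic gains. For a minimal scalar plant with transfer function $G$, Leonov~\cite{leonov} showed that stabilizing periodic gains exist exactly when $G(0)\ne0$ or $|\det A|<1$, and Artstein and Weiss~\cite{artstein} characterized nullification by time varying gains. The determinant condition is thus familiar from controllers that know the time. Our result is that the clock can be removed, globally and under attack. We know of no earlier characterization for time invariant nonlinear policies. Calafiore and El Ghaoui~\cite{calafiore} separate static neural controllers from linear ones in cost under input constraints. For switched systems, \cite{lima} shows that memory is unnecessary when the whole state is measured.

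Signalling through the plant goes back to Witsenhausen~\cite{wits}. Our policy combines it with a logarithmic quantizer~\cite{elia} and with a phase of growth followed by decay, as in the dynamic quantizers of~\cite{bl}. Recovery from an arbitrary initial state is self-stabilization in the sense of Dijkstra~\cite{dijkstra}. In the proofs we borrow the mixing of Lyapunov exponents used in~\cite{bochi}, the polynomial view of two dimensional configurations in~\cite{kari}, and the passage to a closed difference inclusion in~\cite{kt}.

\paragraph{Notations.} We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, $\|\mathbf w\|_{\ell_\infty}=\sup_t\|w[t]\|$, and $\rho(\cdot)$ for the spectral radius. The forward shift is $(\tau y)[t]=y[t+1]$. A triple is minimal if it is controllable and observable. We write $a\asymp b$ when $a=O(b)$ and $b=O(a)$.

\section{Problem Formulation}\label{sec:form}

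The plant and the policy are
\begin{equation}\label{eq:loop}
x[t+1]=Ax[t]+Bu[t]+d[t],\qquad y[t]=Cx[t]+v[t],\qquad u[t]=\pi(y[t]).
\end{equation}
The adversary chooses $w[t]=(d[t],v[t])$. A \emph{static policy} is any function $\pi$ of the current measurement. We do not augment the measurement with past values.

\begin{definition}
A static policy is \emph{safe at level} $w_\infty$ if the states reachable from $x[0]=0$ with $\|\mathbf w\|_{\ell_\infty}\le w_\infty$ form a bounded set. It is \emph{robustly stabilizing} if there are constants $L$, $M$ and $0<\varrho<1$ such that $\|\pi(y)\|\le L\|y\|$ and, for all initial states, perturbations and times,
\begin{equation}\label{eq:iss}
\|x[t]\|\le M\Big(\varrho^t\|x[0]\|+\sum_{s<t}\varrho^{t-s}\|w[s]\|\Big).
\end{equation}
\end{definition}

Safety asks only that some finite state limit be met. Robust stabilization gives global exponential stability and finite $\ell_p$ gain for every $1\le p\le\infty$.

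\begin{remark}
The perturbation channels of~\cite{wwd} are obtained by restricting $(d,v)$ to a subspace, so our existence results apply to them. The impossibility result uses process perturbations in all directions.
\end{remark}

\begin{goal}
Decide from $(A,B,C)$ whether a safe static policy exists, and whether a robustly stabilizing one exists.
\end{goal}

\section{Closed Loop Boundedness}\label{sec:main}

\subsection{Baseline: linear gains with a clock}

A constant gain is robustly stabilizing exactly when $\rho(A+BKC)<1$. Periodic gains need much less. We state this for the class of plants to which the general case will be reduced.

\begin{definition}
A plant $(A,b,c)$ of order $n\ge1$ with one input and one output is \emph{reduced} if it is minimal, $|\det A|<1$, and $G(z)=c(zI-A)^{-1}b$ satisfies $G(\omega z)\equiv G(z)$ only for $\omega=1$. We write $A_g=A+gbc$.
\end{definition}

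\begin{lemma}[Leonov~\cite{leonov}]\label{lem:periodic}
For a reduced plant there are periodic real gains $\kappa[t]$ and $0<\theta<1$ such that $\|A_{\kappa[t-1]}\cdots A_{\kappa[s]}\|=O(\theta^{t-s})$ uniformly in $t>s$.
\end{lemma}

Appendix A includes a proof, to keep the paper self-contained.

\subsection{Static policies: the exact condition}

Let $(A_{\rm m},B_{\rm m},C_{\rm m})$ be a minimal realization of $C(zI-A)^{-1}B$.

\begin{theorem}\label{thm:main}
The following are equivalent for the plant \eqref{eq:loop}.
\begin{enumerate}[label=(\alph*)]
\item $(A,B)$ is stabilizable, $(A,C)$ is detectable, and either the minimal realization has order zero or
\begin{equation}\label{eq:det}
|\det(A_{\rm m}+B_{\rm m}KC_{\rm m})|<1\quad\text{for some real matrix }K.
\end{equation}
\item There is a robustly stabilizing static policy.
\item There are constants $\gamma$ and $W$ such that, for every $w_\infty>0$, some ReLU network with one hidden layer of width $W$ ensures $\|\mathbf x\|_{\ell_\infty}\le\gamma w_\infty$ whenever $\|x[0]\|\le w_\infty$ and $\|\mathbf w\|_{\ell_\infty}\le w_\infty$.
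\item Some static policy, not necessarily measurable, is safe at some positive level.
\end{enumerate}
Condition \eqref{eq:det} fails exactly when $|\det A_{\rm m}|\ge1$ and $C_{\rm m}A_{\rm m}^{-1}B_{\rm m}=0$.
\end{theorem}

For rational data, (a) is decided in polynomial time by a Kalman decomposition, stability tests for the hidden blocks, a determinant and an inverse. In any fixed dimensions it holds outside a proper algebraic set of plants.

The policy in (b) can replace the linear gain as the reference for certification.

\begin{corollary}\label{cor:cert}
Assume (a). Let $\pi_*$ be the policy constructed for (b), and put $\gamma_*=M/(1-\varrho)$. Suppose that a policy $\pi$ satisfies the static bound $\|\pi(y)-\pi_*(y)\|\le\bar u$ for $\|y\|\le\bar y$, where
\[
\|C\|\big(MR+\gamma_*(w_\infty+\|B\|\bar u)\big)+w_\infty\le\bar y .
\]
Then $\|x[t]\|\le M\varrho^t\|x[0]\|+\gamma_*(w_\infty+\|B\|\bar u)$ whenever $\|x[0]\|\le R$ and $\|\mathbf w\|_{\ell_\infty}\le w_\infty$. For $R\ge w_\infty>0$, this test is passed with $\bar u=O(w_\infty)$ by a network with one hidden layer of $O(1+\log(R/w_\infty))$ ReLU and step units. The implied constants depend only on the plant.
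\end{corollary}

The continuity in (c) and the stability in (b) cannot always be had together.

\begin{proposition}\label{prop:cont}
The plant $A=\left[\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right]$, $B=\left[\begin{smallmatrix}0\\1\end{smallmatrix}\right]$, $C=[\,0\ \ 1\,]$ satisfies (a), but no continuous static policy makes its origin locally asymptotically stable.
\end{proposition}

\subsection{Reduction to a scalar loop}

\begin{lemma}\label{lem:reduce}
If (b) and (c) hold for every reduced plant, then they hold for every plant satisfying (a). The resulting policies have the form $\pi(y)=Ky+p\,\pi_1(qy)$, where $p$ is a column, $q$ is a row, and $\pi_1$ is a policy for a reduced plant.
\end{lemma}

\section{Construction of the Policies}\label{sec:con}

Fix a reduced plant. Write $G=N/D$, where $D(z)=\det(zI-A)=\sum_{i=0}^nD_iz^i$ and $N(z)=\sum_{i=0}^nN_iz^i$ are coprime and $N_n=0$. Let $\F$ be the countable field generated by their coefficients. We use the controller canonical form, whose entries lie in $\F$. An unperturbed trajectory is then described by a scalar sequence $\psi$:
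\[
x[t]=(\psi[t],\dots,\psi[t+n-1]),\qquad y=N(\tau)\psi,\qquad u=D(\tau)\psi .
\]
In particular,
\begin{equation}\label{eq:io}
D(\tau)y=N(\tau)u .
\end{equation}
By observability, $x[t]$ is a linear function of the $n$ pairs $(y[t+i],u[t+i])$, $0\le i<n$.

The idea is to steer the plant along a nominal trajectory whose outputs reveal the time. Near this trajectory the policy can apply the gains of Lemma~\ref{lem:periodic} to the deviation. An unrecognized measurement triggers a large input of known size, which we call a kick. The kick overwhelms the unknown state and starts a new nominal trajectory.

There are two difficulties. A kick may take several steps to appear in the output, and the policy may kick again in the meantime. Also, a measurement may be recognized by accident when the state is far from nominal, and such accidents might continue forever.

\subsection{Nominal tracks}

We handle the first difficulty by preparing a trajectory for each possible pattern of repeated kicks.

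\begin{lemma}\label{lem:tracks}
There are $\lambda\in(\theta,1)$, $\eta\in(1,2)$, an integer $t_0\ge1$, finitely many unperturbed trajectories $(x^\beta,y^\beta,u^\beta)$ with $x^\beta[0]=0$, called \emph{tracks}, and real numbers $\alpha_\beta$ with the following properties. Put $t_1=t_0+n$.
\begin{enumerate}[label=(T\arabic*)]
\item $u^\beta[0]=\pm1$, and both signs occur. If $t\ge1$ and $y^\beta[t]=0$, then $t<t_0$ and $u^\beta[t]\in\{0,\pm1\}$. Each of these three values is the input at time $t$ of a track with the same earlier inputs as $\beta$.
\item Equal nonzero outputs carry equal inputs. If $t\ge t_0$, then $y^\beta[t]\ne y^{\beta'}[t']$ for all $(\beta',t')\ne(\beta,t)$.
\item $\psi^\beta[t]=\alpha_\beta\lambda^t$ for $t\ge t_1$. The numbers $\lambda$, $\eta$ and all the $\alpha_\beta$ are algebraically independent over the field generated by $\F$ and all $\psi^\beta[t]$ with $t<t_1$.
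\item Suppose that a periodic solution of \eqref{eq:io} has each pair $(y[t],u[t])$ in $\{0\}\times\{0,\pm1\}$ or of the form $(y^\beta[m],u^\beta[m])$. Then $y\equiv0$.
\end{enumerate}
\end{lemma}

It follows that $\|x^\beta[m]\|+|u^\beta[m]|=O(\lambda^m)$, and that $|y^\beta[m]|\asymp\lambda^m$ whenever $y^\beta[m]\neq0$. For $m\ge t_1$ we have $(y^\beta[m],u^\beta[m])=\alpha_\beta\lambda^m(N(\lambda),D(\lambda))$. From now on we set $\kappa[m]=0$ for $m<t_0$. This changes only the constant in Lemma~\ref{lem:periodic}.

\subsection{The robustly stabilizing policy}

Let $T$ be a large integer, and put
\[
\delta=\lambda^T,\qquad \mu=\eta\,\delta^{-6}.
\]
Implied constants do not depend on $T$ unless we say so. A \emph{marker} of level $k\in\Z$ and index $m\in\{0,\dots,9T\}$ is a nonzero number $\mu^ky^\beta[m]$. If $m<9T$, its \emph{window} is the closed interval centered at it with radius $\delta\mu^k|y^\beta[m]|$. Define $\pi(0)=0$ and
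\begin{equation}\label{eq:policy}
\pi(y)=\begin{cases}
\mu^ku^\beta[m]+\kappa[m]\,(y-\mu^ky^\beta[m]),& y\text{ in the window of }\mu^ky^\beta[m],\\[2pt]
\sign(y)\,\mu^k,& y\text{ in no window and }\delta^2\mu^{k-1}<|y|\le\delta^2\mu^k .
\end{cases}
\end{equation}

We check that this is well defined. Markers of level $k$ have modulus between constant multiples of $\mu^k\delta^9$ and $\mu^k$, so markers whose levels differ by two or more are far apart. Markers of levels $0$ and $1$ lie in a finite union of two sided geometric progressions of ratio $\lambda$, and this union does not depend on $T$. By (T3), no marker has both of these levels. Hence there is $\epsilon_0>0$ such that, for all large $T$, any two markers $p,p'$ satisfy
\begin{equation}\label{eq:sep}
|p-p'|\ge\epsilon_0\max(|p|,|p'|)\quad\text{unless they have the same value and the same level.}
\end{equation}
So distinct windows are disjoint. Coinciding windows have the same law, by (T2) and the convention on $\kappa$.

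Let $\Gamma\subset\R^2$ be the closure of the graph of $\pi$. Then $\mu\Gamma=\Gamma$, and $|u|\le L|y|$ on $\Gamma$ for some $L$ depending on $T$. Every nonzero point of $\Gamma$ is of one of two kinds.
\begin{itemize}
\item A \emph{window point} obeys the first line of \eqref{eq:policy}, so that $|u|=O(|y|)$.
\item A \emph{kick of level $k$} has $u=\sign(y)\mu^k$ and $\delta^2\mu^{k-1}\le|y|\le\delta^2\mu^k$, with $y$ interior to no window.
\end{itemize}
A \emph{$\Gamma$-trajectory} is an unperturbed plant trajectory with $(y[t],u[t])\in\Gamma$ for all $t\ge0$. The \emph{ratio} of a kick of level $k$ applied at state $x$ is $\|x\|/\mu^k$.

\begin{lemma}[Capture]\label{lem:capture}
There is $\epsilon_1>0$ such that, for all large $T$, a $\Gamma$-trajectory satisfies $\inf_t\|x[t]\|=0$ if
\begin{enumerate}[label=(\roman*)]
\item it contains a kick of ratio at most $\epsilon_1$, or
\item it contains a state with $\|x-\mu^kx^\beta[m]\|\le\epsilon_1\mu^k\lambda^m$ for some $k$, $\beta$ and $t_1\le m<9T$.
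\end{enumerate}
\end{lemma}

The next lemma removes the second difficulty and is the core of the proof.

\begin{lemma}[No escape]\label{lem:escape}
For all large $T$, every $\Gamma$-trajectory satisfies $\inf_t\|x[t]\|=0$.
\end{lemma}

Since $\Gamma$ is closed and invariant under scaling by $\mu$, compactness turns this statement into \eqref{eq:iss}.

\subsection{The ReLU policy}\label{sec:relu}

For (c) we keep one level. Here $\delta$ is a small constant chosen before $T$. Keep the windows of the nonzero $y^\beta[m]$ with $m<T$, with their affine laws from \eqref{eq:policy}. Set $\pi=1$ outside the intervals with the same centers and twice the radii, and interpolate linearly in between. This is a continuous piecewise linear function of one variable with finitely many pieces, hence a ReLU network with one hidden layer. Under this policy the plant runs down a track and is kicked back to the start every $T$ steps.

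\section{Case Study}\label{sec:case}

\paragraph{Cart pole without velocity sensors.} Consider the linearized cart pole of~\cite{wwd}, discretized by the explicit Euler rule, and measure only positions. Then $CB=0$, so $\tr(A+BKC)=\tr A=4$ and $\rho(A+BKC)\ge1$ for every $K$. The gain required in~\cite{wwd} does not exist. Yet the plant is minimal and has $G(0)\ne0$ even when the cart position is the only measurement (Appendix B). By Theorem~\ref{thm:main}, a fixed function of the current cart position robustly stabilizes this linear model, with no access to the pole angle.

\paragraph{An impossible case.} Discretize the same model by the semi-implicit Euler rule. With position measurements it is still minimal, but now $\det A=1$ and $CA^{-1}B=0$. No static policy is safe at any positive level, whatever its size or training method.

\paragraph{Exact sampling.} Let a stabilizable and detectable continuous time plant have a nontrivial minimal part $(A_c,B_c,C_c)$, and sample it with a zero order hold of period $h$. Minimality of that part is preserved outside a discrete set of periods, and
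\[
C_{\rm m}A_{\rm m}^{-1}B_{\rm m}=\int_0^hC_ce^{-A_cs}B_c\,ds
\]
is analytic in $h$ and not identically zero. Thus the sampled plant has a robustly stabilizing static policy for all periods outside a discrete set.

\section{Conclusions and Future Works}

A determinant decides whether a minimal discrete time linear plant has a safe static policy, and the same condition gives global robust stabilization. Failure of a certificate built around a linear gain therefore says little about whether a safe network exists.

These are existence results. We obtain $T$ by compactness, give no numerical bound on $M$ or $\gamma$, and expect both to be very large for our construction. Theorem~\ref{thm:main} does not decide whether prescribed state and actuator limits can be met. The best gain of a static policy, and its ratio to the best gain with memory, remain open.

\section*{Appendix A: proof of Theorems}

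\subsection*{Three facts about reduced plants}

\begin{lemma}\label{lem:moduli}
There is a complex $g$ such that the $n$ eigenvalues of $A_g$ are nonzero and have pairwise distinct moduli, and $\rho(A_g)>4$.
\end{lemma}
\begin{proof}
The eigenvalues are the roots of $D-gN$. Since $N$ and $D$ are coprime, they are simple and nonzero for all but finitely many $g$. Also $\rho(A_g)\to\infty$ as $|g|\to\infty$, since a coefficient of this monic polynomial diverges. On a small disc far from the origin, the roots are analytic functions $\nu_i(g)$ with $G(\nu_i(g))=1/g$. If $|\nu_i/\nu_j|=1$ on an open set for some $i\ne j$, then $\nu_i/\nu_j$ is a constant $\omega\ne1$. This gives $G(\omega z)\equiv G(z)$, which is excluded. So the finitely many closed sets $\{|\nu_i|=|\nu_j|\}$ are nowhere dense and do not cover the disc.
\end{proof}

\begin{lemma}\label{lem:orth}
Let $(y,u)$ be a bounded solution of \eqref{eq:io}, and let $f$ be a real periodic sequence with $N(\tau)f=0$. Then the partial sums of $\sum_tf[t]y[t]$ are bounded.
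\end{lemma}
\begin{proof}
The sequence $f$ is a combination of sequences $\zeta^t$ with $|\zeta|=1$ and $N(\zeta)=0$. Being real, it is also a combination of the corresponding $\zeta^{-t}$. Multiplying \eqref{eq:io} by $\zeta^{-t}$ and summing gives
\[
D(\zeta)\sum_{t\le H}\zeta^{-t}y[t]=N(\zeta)\sum_{t\le H}\zeta^{-t}u[t]+O(1)=O(1)
\]
as $H\to\infty$. By coprimality, $D(\zeta)\ne0$.
\end{proof}

\begin{lemma}[Rigidity]\label{lem:rigid}
There is an integer $r_0$ with the following property. Let $f:\Z^2\to\{0,1\}$ have, for each $t$, at most one $m$ with $f(t,m)=1$. Suppose that $f(t_*,m_*)=1$ and that
\begin{equation}\label{eq:E}
\sum_{i,j=0}^n(D_iN_j-N_iD_j)\,f(t+i,m-j)=0
\end{equation}
whenever $|t-t_*|\le r_0$ and $|m-m_*|\le r_0$. Then $f(t_*+1,m_*+1)=1$.
\end{lemma}
\begin{proof}
If no $r_0$ works, translate the counterexamples and take a pointwise limit. This gives an $f$ that satisfies \eqref{eq:E} everywhere, with $f(0,0)=1$ and $f(1,1)=0$. Put $\phi_t(\sigma)=\sum_mf(t,m)\sigma^m$, which is either $0$ or a monomial $\sigma^{m(t)}$. By \eqref{eq:E}, for each complex $\sigma\ne0$ the sequence $t\mapsto\phi_t(\sigma)$ is annihilated by the nonzero polynomial
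\[
Q_\sigma(\tau)=N(\sigma)D(\tau)-D(\sigma)N(\tau).
\]

Fix $\sigma_0$ on the unit circle that is not a root of unity. Then $\phi_t(\sigma_0)$ is a bounded two sided linear recurrence sequence, so it is a finite combination of sequences $\omega^t$ with $|\omega|=1$. Choose $q\ge1$ so that the numbers $\omega^q$ generate a torsion free group $\Lambda$. The sequences $(\omega^j)_{j\in\Z}$ with $\omega\in\Lambda$ are linearly independent. They therefore span a ring of Laurent polynomials, and this ring is closed under conjugation.

The restriction $\phi$ of $\phi_t(\sigma_0)$ to a residue class modulo $q$ lies in this ring and satisfies $\phi(\phi\bar\phi-1)=0$. The ring is a domain whose units are single terms, so $\phi$ is zero or geometric. Hence on each residue class either $f$ vanishes, or $m(t)$ is always defined and $m(t+q)-m(t)$ is constant.

Expanding the indicators of the residue classes in roots of unity now gives a finite sum
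\[
\phi_t(s^q)=\sum_{e\in\Z}\ \sum_{\zeta^q=1}c_{e,\zeta}(s)\,(\zeta s^e)^t
\]
with Laurent polynomials $c_{e,\zeta}$. For real $s>1$ the bases $\zeta s^e$ are distinct. So if $c_{e,\zeta}\not\equiv0$, then $Q_{s^q}(\zeta s^e)=0$ for infinitely many $s$, and hence identically.

The case $e=0$ would make $N$ and $D$ linearly dependent. Thus $G(\zeta s^e)\equiv G(s^q)$, and comparing degrees gives $e=\pm q$. If $e=-q$, then $z\mapsto\zeta/z$ permutes the poles of $G$ with their multiplicities, which forces $|\det A|=1$. So $e=q$, and then $\zeta=1$ because the plant is reduced. We conclude that $\phi_{t+1}(\sigma)=\sigma\phi_t(\sigma)$. This gives $f(1,1)=1$, a contradiction.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:periodic}}
\begin{proof}
A \emph{product} of length $p\ge1$ is a matrix $A_{g_p}\cdots A_{g_1}$ with real gains. It suffices to find a product with spectral radius less than one. Write $\ext^j$ for the $j$-th exterior power.

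\emph{Step 1: if $\Pi$ is a real projector of rank $j$ with $0<j<n$, and $Q=\ext^j\Pi$, then $Q(\ext^jR)Q=0$ for some product $R$.}

Since $Q$ has rank one, we need $\tr(Q\ext^jR)=0$. Since $bc$ has rank one, $\ext^jA_g=M_0+gM_1$, so this trace is affine in each gain. A real polynomial of this kind has a real zero unless it is constant. Suppose that it is constant for every length. Then $\tr(QX)=0$ for all $X$ in the two sided ideal generated by $M_1$ in the complex algebra generated by $I,M_0,M_1$.

Take $\tilde A=A_g$ from Lemma~\ref{lem:moduli}. By Cayley--Hamilton, the algebra contains $\ext^j\tilde A^{-1}$. Put $X_i=\tilde A^{-i-1}bc\tilde A^i$. Then $I+sX_i=\tilde A^{-i-1}A_{g+s}\tilde A^i$, so its $j$-th exterior power equals $I$ modulo the ideal. Therefore
\[
\det\big(\Pi(I+sX_i)(I+s'X_l)\big|_{\operatorname{range}\Pi}\big)=1\quad\text{for all }s,s',i,l .
\]
The coefficient of $ss'$ in the logarithm gives
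\[
0=\tr\big(\Pi X_i(I-\Pi)X_l\big)=\big(c\tilde A^l\,\Pi\tilde A^{-i-1}b\big)\big(c\tilde A^i(I-\Pi)\,\tilde A^{-l-1}b\big).
\]
The triple $(\tilde A,b,c)$ is minimal and its eigenvalues have distinct moduli. So for any nonzero column $a$ and nonzero row $a'$, both $c\tilde A^ia$ and $a'\tilde A^{-i}b$ are nonzero for all large $i$. Choose $i$ so that $\Pi\tilde A^{-i-1}b\ne0$ and $c\tilde A^i(I-\Pi)\ne0$, and then choose $l$ large. Both factors are nonzero, a contradiction.

\emph{Step 2: averaging the exponents.}

Let $P$ be a product with eigenvalues $|\nu_1|\ge\dots\ge|\nu_n|$, and put $r_j(P)=\rho(\ext^jP)=|\nu_1\cdots\nu_j|$. Fix $0<j<n$. If $|\nu_j|=|\nu_{j+1}|$, then $r_j(P)^2=r_{j-1}(P)r_{j+1}(P)$. Otherwise apply Step 1 to the spectral projector of $\nu_1,\dots,\nu_j$. We have $\ext^jP^m=(\nu_1\cdots\nu_j)^mQ+E_m$, where $\|E_m\|^{1/m}\to r_{j-1}(P)|\nu_{j+1}|$. The leading term of $\ext^j(P^mRP^m)$ vanishes, so
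\[
\limsup_m r_j(RP^m)^{2/m}\le r_{j-1}(P)\,r_{j+1}(P).
\]
Moreover $\limsup_mr_i(RP^m)^{1/m}\le r_i(P)$ for every $i$.

Fix $\sigma<0$ with $|\det A|\le e^\sigma$. Let $\mathcal S$ be the set of real vectors $(s_0,\dots,s_n)$ with $s_0=0$, $s_n=\sigma$ and $s_i\ge i\sigma/n$ that have the following property: for each $\epsilon>0$, some product $P$ of some length $p$ satisfies $r_i(P)\le e^{p(s_i+\epsilon)}$ for all $i$. This set is closed and bounded below, and $P=A$ shows that it is nonempty. So $\sum_is_i$ attains a minimum on it. By the preceding paragraph, replacing $s_j$ with $(s_{j-1}+s_{j+1})/2$ preserves $\mathcal S$. A minimizer is therefore convex in its index, which gives $s_1\le\sigma/n<0$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:reduce}}
\begin{proof}
Replacing $\pi(y)$ with $s\pi(y/s)$ scales trajectories and perturbations by $s>0$. For (c) it is thus enough to find one network and one $w_\infty>0$ for which the reachable states form a bounded set. This property and (b) pass through each of the following steps.

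\emph{Hidden modes.} In Kalman coordinates $x=(x_1,x_2,x_3)$,
\begin{equation}\label{eq:kalman}
A=\begin{bmatrix}A_{11}&*&*\\0&A_{\rm m}&*\\0&0&A_{33}\end{bmatrix},\qquad
B=\begin{bmatrix}*\\B_{\rm m}\\0\end{bmatrix},\qquad
C=\begin{bmatrix}0&C_{\rm m}&*\end{bmatrix}.
\end{equation}
The plant is stabilizable and detectable exactly when $A_{11}$ and $A_{33}$ are stable. Use a policy for the minimal block, or $\pi=0$ if that block is absent. The state $x_3$ is a stable response to $d$, and it acts on the minimal block as an additional process and sensor perturbation. The state $x_1$ is a stable response to $x_2$, $x_3$, $u$ and $d$. Boundedness and \eqref{eq:iss} are preserved by this cascade, with a possibly larger $\varrho<1$.

\emph{One input and one output.} For a minimal plant, $A+BKC$ has distinct eigenvalues for almost every $K$~\cite{dw}. Choose such a $K$ in the open set \eqref{eq:det}. By the eigenvector tests, $(A+BKC,Bp,qC)$ is minimal for generic $p$ and $q$. The policy $Ky+p\,\pi_1(qy)$ closes this scalar loop with perturbations $d+BKv$ and $qv$.

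\emph{Rotational symmetry.} For a minimal scalar plant, let $r$ be the greatest common divisor of $\{j\ge1:cA^{j-1}b\ne0\}$. Then $G(z)=G_1(z^r)$, where $G_1$ has degree $n/r$ and $G_1(\omega z)\equiv G_1(z)$ only for $\omega=1$. Let $(A',b',c')$ be a minimal realization of $G_1$. The system
\[
\chi_i[t+1]=\chi_{i+1}[t]\ \ (0\le i<r-1),\qquad \chi_{r-1}[t+1]=A'\chi_0[t]+b'u[t],\qquad y[t]=c'\chi_0[t]
\]
realizes $G$ with order $n$, so it is similar to the plant. Thus $|\det A'|=|\det A|<1$, and $(A',b',c')$ is reduced.

Under a static policy, each of the $r$ sequences $(\chi_0[i+rj])_{j\ge0}$ is a closed loop trajectory of the reduced plant. Its process perturbation is a sum of $r$ components of the original perturbation at consecutive times. Finally, $\chi_i[t]$ is the value that $\chi_0[t+i]$ would take if the perturbation were zero from time $t$ on. So both properties transfer.
\end{proof}

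\subsection*{Proof of Lemma~\ref{lem:tracks}}
\begin{proof}
\emph{A formal tree.} Let $V$ be the $\F$-vector space with basis $1,\xi_1,\xi_2,\dots$. Run the plant from $x[0]=0$ with signals in $V$, and build a tree of trajectories in breadth first order as follows. At time $0$, branch over $u=\pm1$. At a later zero output, branch over $u\in\{0,\pm1\}$. If the output equals $y_i$, the $i$-th distinct nonzero output met in the tree, apply $u=\xi_i$. By construction,
\begin{equation}\label{eq:tri}
y_i\in\operatorname{span}_\F(1,\xi_1,\dots,\xi_{i-1}).
\end{equation}
The tracks will be the infinite branches. On a branch $\beta$, put $a[t]=u[t]$ if $y[t]=0$, and $a[t]=0$ otherwise. The sequence $a$ determines the branch.

\emph{The branches separate.} Take $g$ from Lemma~\ref{lem:moduli}, and let $\nu$ be the dominant eigenvalue of $A_g$. By \eqref{eq:tri}, there is an $\F$-linear map $\varphi:V\to\mathbb C$ with $\varphi(1)=1$ and $\varphi(\xi_i)=g\,\varphi(y_i)$. On every branch, $\varphi(u[t])=g\,\varphi(y[t])+a[t]$. Hence
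\begin{equation}\label{eq:dom}
\varphi(y^\beta[t])=\sum_{s<t}cA_g^{t-1-s}b\;a[s]=c_0\,\nu^t\,(S_\beta+o(1)),\qquad S_\beta=\sum_{s\ge0}a[s]\nu^{-s},
\end{equation}
as $t\to\infty$, uniformly over the branches. Here $c_0\ne0$ by minimality.

Since $|\nu|>4$, we have $2/3<|S_\beta|<4/3$. So no output vanishes after some fixed time, and there are finitely many branches. Distinct branches have distinct $S_\beta$, because the first differing digit outweighs all later ones. The bounds on $|S_\beta|$ then show that $\nu^jS_\beta/S_{\beta'}$ stays a fixed distance from $1$ unless $j=0$ and $\beta=\beta'$. By \eqref{eq:dom}, outputs at sufficiently late times are pairwise distinct. As $|\varphi(y^\beta[t])|\to\infty$, they eventually differ from the finitely many remaining outputs too. This gives $t_0$, (T1) and (T2) in $V$.

\emph{Real values.} Let $V_0$ be spanned by $1$ and the variables used as inputs before time $t_0$. It contains $\psi^\beta[t]$ for $t<t_1$. By (T2), the inputs $u^\beta[t]$ with $t\ge t_0$ are the remaining variables, each listed once. The relation
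\[
\psi^\beta[t+n]=u^\beta[t]-\sum_{i<n}D_i\psi^\beta[t+i]
\]
is triangular. So the $\psi^\beta[t]$ with $t\ge t_1$, together with a basis of $V_0$, form a basis of $V$.

Embed $V_0$ in $\R$ by an injective $\F$-linear map that fixes $1$. Choose $\lambda\in(\theta,1)$, $\eta\in(1,2)$ and the $\alpha_\beta$ algebraically independent over the countable field generated by $\F$ and this image. Send $\psi^\beta[t]$ to $\alpha_\beta\lambda^t$ for $t\ge t_1$. The resulting $\F$-linear map $V\to\R$ is injective. It yields real tracks satisfying (T1)--(T3).

\emph{No false cycles.} By injectivity we may verify (T4) in $V$. Suppose that the periodic solution uses a pair $(y_i,\xi_i)$, and take the largest such $i$. Let $f$ be the indicator of the times at which this pair is used. By \eqref{eq:tri}, no output of the solution contains $\xi_i$. The coefficient of $\xi_i$ in \eqref{eq:io} therefore gives $N(\tau)f=0$. Passing to real values, we have $f[t]y[t]=y_if[t]$ with $y_i\neq0$. The partial sums are unbounded, contrary to Lemma~\ref{lem:orth}.
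\end{proof}

\subsection*{Proof of Lemma~\ref{lem:capture}}
\begin{proof}
(i) By scaling and shifting time, consider a kick of level $0$ at time $0$ with $\|x[0]\|\le\epsilon$, where $\delta^3\le\epsilon\le\epsilon_1\le1$. We compare the trajectory with a track $\beta$ that is chosen step by step, starting with $u^\beta[0]=u[0]$. Put $e[t]=x[t]-x^\beta[t]$. Call a time $t<9T$ \emph{regular} in either of the following cases.
\begin{itemize}
\item $y^\beta[t]\ne0$, and $(y[t],u[t])$ is a window point of the marker $y^\beta[t]$. Then $e[t+1]=A_{\kappa[t]}e[t]$.
\item $y^\beta[t]=0$, and the step is not a kick of positive level. Using (T1), continue with $u^\beta[t]=u[t]$ if the step is a kick of level $0$, and with $u^\beta[t]=0$ otherwise. Since $y[t]=ce[t]$, we get $|u[t]-u^\beta[t]|=O(\|e[t]\|+1/\mu)$.
\end{itemize}
Let $t_*\in\{1,\dots,9T\}$ be the first time that is not regular. The second case occurs only before $t_0$, and $1/\mu\le\epsilon$. By Lemma~\ref{lem:periodic} and $\theta<\lambda$,
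\begin{equation}\label{eq:err}
\|e[t]\|=O(\epsilon\lambda^t)\qquad(t\le t_*),
\end{equation}
with a constant independent of $\epsilon$ and $\epsilon_1$.

We claim that the step at $t_*$ is a kick of small ratio. If $y^\beta[t_*]=0$, it is a kick of positive level, so its ratio is $O(1/\mu)=O(\delta^6)$. Otherwise $y[t_*]=y^\beta[t_*](1+O(\epsilon))$. Fix $\epsilon_1$ so small that $|y[t_*]|\ge|y^\beta[t_*]|/2$ and that, by \eqref{eq:sep}, $y[t_*]$ lies in no window with another center. By (T2), a marker of index $9T$ is not the center of a window. So the step is a kick, say of level $k$. From $\|x[t_*]\|=O(|y[t_*]|)$ and $|y[t_*]|\le\delta^2\mu^k$, its ratio is $O(\delta^2)$.

If $t_*=9T$ we know more. Then $|y[t_*]|\asymp\delta^9$ lies strictly between $\delta^2\mu^{-2}\asymp\delta^{14}$ and $\delta^2\mu^{-1}\asymp\delta^8$. So the level is $-1$ and the ratio is $O(\delta^3)$.

For large $T$, we apply this with three values of $\epsilon$.
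\begin{enumerate}
\item With $\epsilon=\epsilon_1$, the kick at $t_*$ has ratio at most $\delta^{3/2}$.
\item With $\epsilon=\delta^{3/2}$, estimate \eqref{eq:err} puts $y[t]$ in the interior of its window whenever $y^\beta[t]\ne0$ and $t<9T$. So either $y^\beta[t_*]=0$ or $t_*=9T$, and the ratio is at most $\delta^{5/2}$.
\item With $\epsilon=\delta^{5/2}$, we also have $|y[t]|<\delta^2$ whenever $y^\beta[t]=0$. This excludes kicks of positive level at those times. So $t_*=9T$, the level drops by one, and the ratio is again at most $\delta^{5/2}$.
\end{enumerate}
The third case repeats forever, so $\inf_t\|x[t]\|=0$.

(ii) Scale to $k=0$ and start the same comparison at index $m$. Estimate \eqref{eq:err} holds with $\epsilon=\epsilon_1$, after decreasing $\epsilon_1$ if needed for the choice above. It produces a kick of ratio $O(\delta^2)$, and (i) applies.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:escape}}
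\begin{proof}
Call a $\Gamma$-trajectory \emph{bad} if $\inf_t\|x[t]\|>0$. Suppose that bad trajectories exist for arbitrarily large $T$. Their tails and their multiples by powers of $\mu$ are bad too. By Lemma~\ref{lem:capture}(i), a kick on a bad trajectory satisfies
\begin{equation}\label{eq:badkick}
|u|=\mu^k<\|x\|/\epsilon_1,\qquad |y|\le\delta^2|u| .
\end{equation}
Consequently $\|x[t+1]\|=O(\|x[t]\|)$ at every step, uniformly in $T$.

\emph{Step 1: there is $R\ge1$ such that, for all large $T$, each state of a bad trajectory satisfies $\mu^k/R\le\|x\|\le R\mu^k$ for some $k$.}

Otherwise, after shifting and scaling, there are bad trajectories with $T\to\infty$ such that $s=\|x[0]\|$ satisfies $s\to0$ and $\mu s\to\infty$. Choose integers $l$ with $\lambda^l\asymp s$, and divide the trajectories by $\lambda^l$. A subsequence converges at every time to a plant trajectory $(x^*,y^*,u^*)$ with $x^*[0]\ne0$.

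Fix $t$. By \eqref{eq:badkick}, a kick at time $t$ has negative level for large $T$, so it contributes $(0,0)$ in the limit. A window point with $y^*[t]=0$ also contributes $(0,0)$. If $y^*[t]\ne0$, the step is a window point whose center has modulus $\asymp s$. Its level $k$ is $0$ or $1$, because lower levels have size $O(1/\mu)$ and higher levels have size at least of order $\delta^{-3}$. Its index $m$ is at least $t_1$, because $s\to0$. The integer $m'=m-6Tk-l$ is bounded. Along a diagonal subsequence, the \emph{label} $(k,\beta,m')$ of each such time is eventually constant, and
\begin{equation}\label{eq:label}
(y^*[t],u^*[t])=\eta^k\alpha_\beta\lambda^{m'}\,(N(\lambda),D(\lambda)).
\end{equation}

At all times, therefore, $u^*=g_\lambda y^*$ with $g_\lambda=D(\lambda)/N(\lambda)$. The matrix $A_{g_\lambda}$ is invertible, since the nonzero polynomial $D(0)N-N(0)D$ over $\F$ cannot vanish at $\lambda$. So $x^*$ never vanishes, and by observability $y^*[t]\ne0$ infinitely often.

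Fix a pair $(k,\beta)$ that occurs in infinitely many labels. Let $f(t,m')=1$ when time $t$ has label $(k,\beta,m')$, and let $f=0$ elsewhere. By (T3), we may compare the coefficients of each monomial $\eta^k\alpha_\beta\lambda^m$, $m\in\Z$, in \eqref{eq:io}. This gives exactly \eqref{eq:E}, for all $t\ge0$ and $m\in\Z$. By Lemma~\ref{lem:rigid}, from some time $t$ on the labels are $(k,\beta,m'),(k,\beta,m'+1),\dots$. Observability then gives
\[
x^*[t]=\eta^k\alpha_\beta\lambda^{m'}(1,\lambda,\dots,\lambda^{n-1})=\lambda^{-l}\mu^kx^\beta[m],
\]
where $t_1\le m<9T$ is the index of the window actually visited at time $t$. Hence $\|x[t]-\mu^kx^\beta[m]\|=o(\mu^k\lambda^m)$. This contradicts Lemma~\ref{lem:capture}(ii).

\emph{Step 2: bad trajectories eventually stay near a fixed finite set of pairs.}

The growth per step is bounded and $\mu\to\infty$, so the integer $k$ of Step 1 cannot increase along a bad trajectory. It is bounded below, so it is eventually constant. After shifting and scaling, we have bad trajectories with $T\to\infty$ and
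\begin{equation}\label{eq:ann}
1/R\le\|x[t]\|\le R\qquad(t\ge0).
\end{equation}
Define the finite set
\[
\mathcal M=\big(\{0\}\times\{0,\pm1\}\big)\cup\{(y^\beta[m],u^\beta[m]):\ \beta\text{ a track},\ m<t_1+r_0\}.
\]
We claim that
\begin{equation}\label{eq:near}
\sup_{t\ge T}\operatorname{dist}\big((y[t],u[t]),\mathcal M\big)\to0\qquad(T\to\infty).
\end{equation}
If not, recenter at offending times and pass to a limit. This gives a two sided plant trajectory that satisfies the bounds \eqref{eq:ann} and has a pair outside $\mathcal M$. Arguing as in Step 1, each of its pairs lies in $\{0\}\times\{0,\pm1\}$, or is a track pair $(y^\beta[m],u^\beta[m])$, or has the form \eqref{eq:label} with $k=1$.

Suppose that a pair of the last kind occurs. Comparing coefficients of $\eta\alpha_\beta\lambda^m$ gives \eqref{eq:E} everywhere. By Lemma~\ref{lem:rigid}, the following pairs have the same form, with $m'$ increasing by one at each step.

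Suppose instead that a track pair with $m\ge t_1+r_0$ occurs, on track $\beta$. For $m\ge t_0$, let $f(t,m)$ indicate that the pair at time $t$ is $(y^\beta[m],u^\beta[m])$, and set $f(t,m)=0$ for $m<t_0$. This is unambiguous by (T2). For $m\ge t_1$, the monomial $\alpha_\beta\lambda^m=\psi^\beta[m]$ occurs only in the pairs of track $\beta$ with index $m-j$, $0\le j\le n$, and there its coefficient is $(N_j,D_j)$. So \eqref{eq:E} holds for all $t$ and all $m\ge t_1$. By Lemma~\ref{lem:rigid}, the following pairs run along track $\beta$.

In both cases the pairs tend to zero. By observability so does the state, contrary to \eqref{eq:ann}. This proves \eqref{eq:near}.

\emph{Step 3: the finite set supports no bad trajectory.}

For $t\ge T$, round $(y[t],u[t])$ to the nearest pair $(\hat y[t],\hat u[t])\in\mathcal M$. The residual $D(\tau)\hat y-N(\tau)\hat u$ takes values in a fixed finite set, and it is uniformly small by \eqref{eq:near}. So it vanishes for large $T$. We now fix one sufficiently large $T$.

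Suppose that $\hat y[t]\ne0$ infinitely often. Then the same block of $n$ rounded pairs, beginning with a nonzero output, starts at two times $t$ and $t'\ge t+n$. Repeating the segment $[t,t')$ gives a periodic solution of \eqref{eq:io} that violates (T4).

So $\hat y$ is eventually zero, and from then on $N(\tau)\hat u=0$ with $\hat u[t]\in\{0,\pm1\}$. A linear recurrence sequence with finitely many values is eventually periodic. The periodic part of $\hat u$ is not zero, since otherwise \eqref{eq:near} and observability would contradict \eqref{eq:ann}.

At a late time with $\hat u[t]=\pm1$, the output is small and the input is close to $\pm1$. The step is therefore a kick of level $0$, and
\[
\hat u[t]\,y[t]=|y[t]|\ge\delta^2/\mu .
\]
So $\sum_t\hat u[t]y[t]$ diverges. This contradicts Lemma~\ref{lem:orth}, applied to a tail of the actual bounded trajectory.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}
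\begin{proof}
We begin with the last sentence of the theorem. If \eqref{eq:det} fails, then $K=0$ gives $|\det A_{\rm m}|\ge1$. Whenever $A_{\rm m}$ is invertible,
\[
\det(A_{\rm m}+B_{\rm m}KC_{\rm m})=\det A_{\rm m}\cdot\det(I+KC_{\rm m}A_{\rm m}^{-1}B_{\rm m}).
\]
If $C_{\rm m}A_{\rm m}^{-1}B_{\rm m}\ne0$, a suitable $K$ of rank one makes this zero. Otherwise it does not depend on $K$. This proves the assertion. Also, each of (b) and (c) implies (d).

\medskip\emph{(d) implies (a).} Use the coordinates \eqref{eq:kalman}. The state $x_3$ is driven by $d_3$ alone, so safety forces $\rho(A_{33})<1$. Changing $d_1$ changes neither $y$ nor $u$. The resulting difference of states obeys $e[t+1]=A_{11}e[t]+d_1[t]$, so $\rho(A_{11})<1$.

Suppose that the minimal block has order $n\ge1$ and that \eqref{eq:det} fails. Perturb only this block, within a small open cube $\mathcal B$ centered at zero. Its reachable sets satisfy $S_{t+1}=F(S_t)+\mathcal B$, where
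\[
F(x)=A_{\rm m}\big(x+A_{\rm m}^{-1}B_{\rm m}\pi(C_{\rm m}x)\big).
\]
They are open for $t\ge1$, and so is $U=F(S_t)+\frac12\mathcal B$. Because $C_{\rm m}A_{\rm m}^{-1}B_{\rm m}=0$, the map $A_{\rm m}^{-1}F$ translates each fiber $\{C_{\rm m}x=y\}$ within itself. So each slice of $A_{\rm m}^{-1}U$ along these fibers contains a translate of the corresponding slice of $S_t$. Fubini's theorem, applied to these two open sets, gives $\vol U\ge|\det A_{\rm m}|\vol S_t\ge\vol S_t$. Since $S_{t+1}=U+\frac12\mathcal B$, the Brunn--Minkowski inequality yields
\[
(\vol S_{t+1})^{1/n}\ge(\vol S_t)^{1/n}+\tfrac12(\vol\mathcal B)^{1/n}.
\]
The radius of $S_t$ grows at least linearly, which contradicts (d).

\medskip\emph{(a) implies (b).} By Lemma~\ref{lem:reduce}, we may assume that the plant is reduced. Fix $T$ as in Lemma~\ref{lem:escape}, and use the policy \eqref{eq:policy}. In this part constants may depend on $T$. The bound $|\pi(y)|\le L|y|$ gives
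\begin{equation}\label{eq:growth}
\|x[t+1]\|=O(\|x[t]\|+\|w[t]\|).
\end{equation}

There are $H\ge1$ and $\epsilon>0$ with the following property: if $\|w[t]\|\le\epsilon\|x[0]\|$ for all $t<H$, then $\|x[t]\|\le\|x[0]\|/2$ for some $1\le t\le H$. Indeed, otherwise take counterexamples with $H\to\infty$ and $\epsilon\to0$, scaled so that $1\le\|x[0]\|\le\mu$. By \eqref{eq:growth}, a subsequence converges at every time. Since $\Gamma$ is closed, the limit is a $\Gamma$-trajectory. It has $\|x[t]\|\ge1/2$ for all $t$, contrary to Lemma~\ref{lem:escape}.

It follows that for any trajectory and any $t$ there is $t'\in(t,t+H]$ with
\[
\|x[t']\|\le\tfrac12\|x[t]\|+O\big(\max_{t\le s<t'}\|w[s]\|\big).
\]
When the perturbation on $[t,t+H)$ is at most $\epsilon\|x[t]\|$, this is the property just proved. Otherwise take $t'=t+H$ and use \eqref{eq:growth}. Iterating, and using \eqref{eq:growth} between the selected times, gives \eqref{eq:iss} with $\varrho=2^{-1/H}$.

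\medskip\emph{(a) implies (c).} Again assume that the plant is reduced, and put $g_\lambda=D(\lambda)/N(\lambda)$. Define finite sets
\[
Z_0=\{0\}\cup\{\alpha_\beta(1,\lambda,\dots,\lambda^{n-1})\}_\beta,\qquad Z_{t+1}=AZ_t\cup A_{g_\lambda}Z_t\quad(t<t_0).
\]
Let $\mathcal G=\{\alpha_\beta\lambda^mN(\lambda):\beta\text{ a track},\ m\in\Z\}$. Fix $0<\delta<1/4$ so small that distinct doubled windows of level $0$ are disjoint, and that $|cz-p|>3\delta|p|$ whenever $z\in\bigcup_tZ_t$, $p\in\mathcal G$ and $cz\ne p$. Take the policy of Section~\ref{sec:relu} with $T$ large, and let $w_\infty=(\theta\lambda)^T$. We show that the condition
\begin{equation}\label{eq:cycle}
\operatorname{dist}(\lambda^{-T}x,Z_0)\le\theta^{T/2}
\end{equation}
at time $0$ implies the same condition at time $T$, with bounded states in between. Since $\|x[0]\|\le w_\infty$ implies \eqref{eq:cycle}, this proves (c) by scaling.

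Compare with a track chosen step by step, and put $e=x-x^\beta$. We claim that $\operatorname{dist}(\lambda^{-T}e[t],Z_t)=O(\theta^{T/2})$ for $t\le t_0$. Assume this at some $t<t_0$, with nearest point $z\in Z_t$. If $y^\beta[t]\ne0$, then $y[t]$ lies in its window, so $e[t+1]=Ae[t]+d[t]$. If $y^\beta[t]=0$, then $\lambda^{-T}y[t]=cz+O(\theta^{T/2})$. Window centers of size $O(\lambda^T)$ have the form $\lambda^T\alpha_{\beta'}\lambda^mN(\lambda)$ with $m<0$. By the choice of $\delta$, there are two cases.
\begin{itemize}
\item $\lambda^Tcz$ is such a center. Then $y[t]$ lies in its window, and $u[t]=\lambda^T(g_\lambda cz+O(\theta^{T/2}))$. Continue with $u^\beta[t]=0$. The next normalized error is within $O(\theta^{T/2})$ of $A_{g_\lambda}z$.
\item $y[t]$ lies outside all doubled windows. Then $u[t]=1$. Continue with $u^\beta[t]=1$. The next normalized error is within $O(\theta^{T/2})$ of $Az$.
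\end{itemize}
At $t=0$ the number $cz$ is $0$ or $\alpha_{\beta'}N(\lambda)$, so the second case holds. Thus (T1) provides the track, and the claim follows.

For $t_0\le t\le T$, induction and Lemma~\ref{lem:periodic} give $\|e[t]\|=O(\lambda^T\theta^t+w_\infty)$. Indeed, this bound and the sensor perturbation are $O(\lambda^T\lambda^t)$, so $y[t]$ remains in its window for $t<T$. At time $T$ we get $\lambda^{-T}e[T]=O(\theta^T)$ and $\lambda^{-T}x^\beta[T]\in Z_0$. This is \eqref{eq:cycle} for large $T$.
\end{proof}

\subsection*{Proofs of Corollary~\ref{cor:cert} and Proposition~\ref{prop:cont}}
\begin{proof}[Proof of Corollary~\ref{cor:cert}]
As long as $\|y\|\le\bar y$, the loop with $\pi$ is the loop with $\pi_*$ under a perturbation of size at most $w_\infty+\|B\|\bar u$. So \eqref{eq:iss} gives the state bound at the next time, and the hypothesis gives $\|y\|\le\bar y$ at that time. Induction proves the first claim.

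For the second, write $\pi_*(y)=Ky+p\,\pi_1(qy)$ with $\pi_1$ as in \eqref{eq:policy}. Setting $\pi_1=0$ on $[-w_\infty,w_\infty]$ gives $\bar u=O(w_\infty)$, and we may take $\bar y=O(R)$. The function $\pi_1$ has a fixed finite number of affine pieces in each range $\mu^k\le|qy|\le\mu^{k+1}$. Only $O(1+\log(R/w_\infty))$ such ranges are needed. Each piece, and the term $Ky$, takes a bounded number of ReLU and step units.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cont}]
The plant is minimal and $\det A=0$, so (a) holds. Let $\pi$ be continuous and let $F$ be the closed loop map. For the origin to be fixed we need $\pi(0)=0$. Then $x-F(x)=(-x_2,\,-x_1-\pi(x_2))$. Scaling $\pi$ to zero is a homotopy whose only zero is the origin, and it ends at a linear map of determinant $-1$. So the fixed point index of the origin is $-1$. An asymptotically stable fixed point of a continuous map of $\R^n$ has index $+1$~\cite{kz}.
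\end{proof}

\section*{Appendix B: cart pole model}

In this appendix $M=1$ and $m=0.1$ are the masses, $l=0.5$ is the length parameter, $g=9.8$ is gravity and $h=0.02$ is the step, as in~\cite{wwd}. The linearized continuous time transfer function from force to cart position is
\[
G_c(s)=\frac{4}{4M+m}\cdot\frac{s^2-a_1}{s^2(s^2-a_2)},\qquad a_1=\frac{3g}{4l}=14.7,\qquad a_2=\frac{3(M+m)g}{(4M+m)l}\approx15.78 .
\]
There is no cancellation. The explicit Euler rule substitutes $s=(z-1)/h$. The result has degree four, so the four state model is minimal, and $G(0)=G_c(-50)\ne0$. Since $G(0)=-CA^{-1}B$, condition \eqref{eq:det} holds.

The semi-implicit rule updates the velocities first, and then updates the positions with the new velocities. It substitutes $s^2=(z-1)^2/(h^2z)$, which again gives degree four. Its matrix $A$ is a product of two shears, so $\det A=1$. The old positions equal the new positions minus $h$ times the new velocities, whatever the input. Hence $CA^{-1}B=0$ for any measurement of positions, and \eqref{eq:det} fails.

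\end{document}
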